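\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\epsilon}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{Recovering Two Clusters with Noisy Queries:\\ The Optimal Budget up to a Small Additive Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $n$ items is split into two clusters, and an oracle reports whether two given items lie in the same cluster. Each answer is correct with probability $\frac{1+\delta}{2}$, and repeating a query repeats the answer. Tsourakakis et al.\ recover the clusters in polynomial time with $O(\frac{n\log n}{\delta^2}+\frac{\log^2n}{\delta^6})$ queries, and later work showed that $\frac{n\log n}{\delta^2}$ is the right order of magnitude.

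We determine the optimal number of queries $Q^*$ up to an additive error that is only polylogarithmic in $n$. For an explicit function $F$ of $n$, $\delta$ and the failure probability, we prove
\[
F+\Omega\Big(\frac1{\delta^4}\Big)-O\Big(\frac{\log n}{\delta^3}\Big)\ \le\ Q^*\ \le\ F+O\Big(\frac1{\delta^4}+\frac{\log^2n}{\delta^3}\Big),
\]
and a polynomial time algorithm attains the upper bound. This holds for arbitrary cluster sizes and every $\delta\ge(\ln n)^{5/2}/\sqrt n$ bounded away from $1$. For constant $\delta$, no algorithm saves more than $O(\log^2n)$ queries over ours. For $\delta\le1/\ln^2n$ the additive term is tight: $Q^*=F+\Theta(\delta^{-4})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A signed graph records which pairs of individuals are friendly and which are hostile. If it is balanced, its vertices form two camps, with positive edges inside the camps and negative edges between them \cite{harary}. Predicting all signs then amounts to finding the camps. Tsourakakis et al.\ \cite{source} study this task when signs can be requested one at a time from an unreliable source. We work in their model.

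\spara{Model.} An unknown labeling $\sigma:V\to\{\pm1\}$ splits $V=[n]$ into two clusters of arbitrary sizes. A query of the pair $\{u,v\}$ returns
\[
\tilde\tau(u,v)=\sigma(u)\sigma(v)\eta_{u,v},
\]
where the noise variables $\eta_{u,v}\in\{\pm1\}$ are independent and have a known mean $\delta$, the \emph{bias}. Each pair has one noise variable, so we may assume that no pair is queried twice. An algorithm \emph{succeeds} if it outputs $\sigma$ or $-\sigma$. Let $Q^*=Q^*(n,\delta,\eps)$ be the least $Q$ for which some adaptive randomized algorithm, with unlimited running time, always makes at most $Q$ queries and succeeds with probability at least $1-\eps$ for every $\sigma$.

\begin{tcolorbox}
\begin{problem}\label{prob}
What is the value of $Q^*$, and how many extra queries does a polynomial time algorithm need?
\end{problem}
\end{tcolorbox}

The main theorem of \cite{source} gives a polynomial time algorithm with $O(\frac{n\log n}{\delta^2}+\frac{\log^2n}{\delta^6})$ queries. Peng and Zhang \cite{pz} lowered the second term to $\frac{\log^2n}{\delta^4}$, and Xia and Huang \cite{xh} showed that the first term is necessary. These results locate $Q^*$ up to a constant factor. A sharp leading constant, of the kind Yun and Prouti\`ere \cite{yp} obtained for block models, still leaves an uncertainty of $o(\frac{n\log n}{\delta^2})$ queries.

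\spara{Main results.} Fix $\beta\in(0,1)$. Throughout the paper $n$ is sufficiently large and
\begin{equation}\label{eq:range}
\frac{(\ln n)^{5/2}}{\sqrt n}\le\delta\le1-\beta,\qquad \frac1n\le\eps\le1-\beta .
\end{equation}
All constants depend only on $\beta$. Let $\lambda=\ln\frac{1+\delta}{1-\delta}$ and $\psi(x)=\ln(1+e^{-\lambda x})$. Let $\phi$ agree with $\psi$ at the integers and be linear between consecutive integers. With $W_Q$ denoting a sum of $Q$ independent signs of mean $\delta$, define
\[
\pi(Q)=\E\exp\big(-n\,\phi(2W_Q/n)\big),\qquad F=\min\{Q:\pi(Q)\ge1-\eps\}.
\]
To interpret this, consider learning one bit by collecting noisy votes until one side leads by $m$. The outcome is correct with probability $e^{-\psi(m)}$. A query is a vote for both of its endpoints, so $Q$ queries supply a total lead of $2W_Q$. Then $\pi(Q)$ is the success probability of $n$ independent tests that share this lead as evenly as integers allow. Our first theorem says that this idealized performance is almost achievable.

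\begin{theorem}\label{thm:upper}
There is a polynomial time algorithm that makes at most
\[
F+O\Big(\frac1{\delta^4}+\frac{\log^2n}{\delta^3}\Big)
\]
queries and, for every $\sigma$, returns both clusters with probability at least $1-\eps$.
\end{theorem}

The second theorem shows that the main term cannot be improved and that the term $\delta^{-4}$ cannot be removed.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that $\displaystyle Q^*\ge F+\frac c{\delta^4}-\frac{C\log n}{\delta^3}$.
\end{theorem}

Thus the term $O(\frac{n\log n}{\delta^2})$ of earlier bounds can be replaced by $Q^*$ itself, with coefficient one. For constant $\delta$ our algorithm makes $Q^*+O(\log^2n)$ queries. For $\delta\le1/\ln^2n$ we get $Q^*=F+\Theta(\delta^{-4})$. The lower limit on $\delta$ in \eqref{eq:range} is within a factor $O(\log^2n)$ of the point where recovery becomes impossible \cite{xh}.

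The value of $F$ can be read off from a piecewise linear equation.

\begin{proposition}\label{prop:F}
Let $x^*$ solve $n\phi(x^*)=\ln\frac1{1-\eps}$, and let $F_0=\frac{nx^*}{2\delta}$. Then $F=F_0+O(\sqrt{n\log n}/\delta)$. If $x^*$ is at distance at least $\frac{\ln^2n}{\delta\sqrt n}$ from the integers, then $F=F_0+O(\frac{\log n}{\delta^2})$. Moreover,
\[
F_0=\frac{n}{2\delta\lambda}\Big(\ln n-\ln\ln\frac1{1-\eps}\Big)+O(n).
\]
\end{proposition}

When $\delta\to0$, every error term above is $o(n/\delta^2)$. A limit law follows: for fixed real $t$, the best success probability attainable with $\frac n{2\delta\lambda}(\ln n+t)$ queries tends to $\exp(-e^{-t})$.

\section{Related Work}
\label{sec:related}

\spara{Clustering with noisy queries.} Mazumdar and Saha \cite{ms} studied the problem for any number of clusters. The two-cluster algorithm of \cite{source}, which also appears in \cite{lmt}, finds a seed set and classifies the other vertices by majority votes against it. Later algorithms improve the seed or the voting and handle many clusters \cite{pz,xh,mpz,zc} or semi-random noise \cite{dmt}. For two clusters, their guarantees are at best a constant multiple of $Q^*$.

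\spara{Adaptive sampling.} The closest work on sharp bounds is by Yun and Prouti\`ere \cite{yp}. They find, to first order in the exponent, the optimal misclassification rate in the stochastic block model when pairs are sampled adaptively. The leading term $\frac{n\ln n}{2\delta\lambda}$ of $F$ is the counterpart of their rate in our model, including the factor $2$ gained by using each answer at both endpoints. Our contribution lies beyond that term. Teo et al.\ \cite{teo} study a different limit, in which the number of items is fixed, repeated queries receive fresh noise, and $\eps\to0$.

\spara{Censored block model.} If the queried pairs are chosen at random in advance, one obtains the censored block model \cite{abbs}. Its exact recovery threshold is at average degree $\ln n/(1-\sqrt{1-\delta^2})$ \cite{hwx}. For small $\delta$ and constant $\eps$ this is about $4F$ queries.

\spara{Other techniques.} Voting until a fixed lead is reached is Wald's sequential test \cite{wald}. It underlies the optimal leading constants known for noisy sorting \cite{gx} and for threshold functions \cite{glx}. We also use several standard tools: spectral initialization, majority votes as in \cite{source}, sample splitting, change of measure, and the Gibbs variational inequality.

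\section{Proposed Method}
\label{sec:method}

\spara{Margins.} The pairs queried so far are the edges of the \emph{query graph}, and $u\sim v$ denotes adjacency in it. For a labeling $x$, let $W(x)$ be the sum of $\tilde\tau(u,v)x(u)x(v)$ over all edges. Let $w_x(A)$ be the same sum over the edges with exactly one end in $A$. We call $w_x(\{v\})$ the \emph{margin} of $v$ under $x$. For $x=\sigma$ we write $W$, $w(A)$ and $S_v=w(\{v\})$. These are sums of noise variables, and $\sum_vS_v=2W$. If $x^A$ is $x$ with the signs on $A$ reversed, then $W(x^A)=W(x)-2w_x(A)$, and for any adaptive algorithm
\begin{equation}\label{eq:lr}
\Pr[\text{transcript}\mid\sigma=x^A]=e^{-\lambda w_x(A)}\Pr[\text{transcript}\mid\sigma=x].
\end{equation}
Here the transcript includes the algorithm's coin tosses.

We take $\sigma$ to be uniformly random from now on. This suffices for the lower bound. For the upper bound, the algorithm can draw random signs $\zeta(v)$, work with the answers $\zeta(u)\zeta(v)\tilde\tau(u,v)$, and multiply its output by $\zeta$. These signs are not part of the transcript.

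Equation \eqref{eq:lr} suggests that the true clustering has posterior probability about $\exp(-\sum_v\psi(S_v))$. The distribution of $\sum_vS_v$ depends only on the number of queries, and $\psi$ is convex. So an algorithm should try to make the margins equal at the moment its budget runs out.

\spara{Parameters.} Put
\[
L=\ln n,\qquad \Delta=\delta^{-4}+L^2\delta^{-3},\qquad z=\eps/n,\qquad \nu=\delta^2z.
\]
By \eqref{eq:range}, $\Delta=o(n/\delta^2)$, $z\ge n^{-2}$ and $2\delta\le\lambda=O(\delta)$. Call a budget $Q$ \emph{admissible} if $|Q-F_0|\le n/\delta^2$. For such a budget let $\mu=2\delta Q/n$, the expected average margin. Then $e^{-\lambda\mu}=\Theta(z)$, so $\Omega(L/\delta)\le\mu\le(1+o(1))L/\delta$, and
\begin{equation}\label{eq:psi}
\psi(x)=\Theta(z),\quad-\psi'(x)=\Theta(\delta z),\quad\psi''(x)=\Theta(\nu)\qquad\text{for }x=\mu+O(1/\delta).
\end{equation}
The algorithm uses the integers
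\begin{gather*}
a=\Big\lceil\frac{\alpha L}{\delta^2}\Big\rceil,\quad
\kappa=\Big\lceil\frac{160}\alpha+\frac1{\delta^2L}\Big\rceil,\quad
k=\Big\lceil\frac{C_0}\delta\Big\rceil,\quad
d=\Big\lceil\frac{49L}{\delta^2}\Big\rceil,\quad
g=\Big\lceil\frac{L^4}{\delta^2}\Big\rceil,\\
m_1=\lfloor\mu\rfloor-13k,\qquad m_2=\lfloor\mu\rfloor-k,\qquad b=\lceil C_2(\delta^{-2}+L^2)\rceil,
\end{gather*}
and the largest $J$ with $2^Jb\le L^3/\delta^2$. We choose the constant $\alpha>0$ small, and then $C_0\ge24$ large, so that
\begin{equation}\label{eq:consts}
10a\delta+6\sqrt{10aL}\le\mu/2,\qquad \min\{\kappa,\ \delta\kappa+6\sqrt{\kappa L}\}\le k.
\end{equation}
The second condition can be met because $\kappa=O(1)$ if $\delta^2L\ge1$, and $\kappa=O(1/(\delta^2L))$ otherwise. The constant $C_2$, and then a constant $C_1$, are fixed in Section~\ref{sec:analysis}. We also fix a partition of $V$ into \emph{groups} with sizes between $g$ and $2g$.

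\spara{{\sc EvenMargins}, Theorem~\ref{thm:upper}.} Algorithm~\ref{alg} keeps a reference labeling $s$ and, for each vertex, an integer \emph{score} $X_v$ and \emph{target} $\theta_v$. A vertex is \emph{open} if $|X_v|<\theta_v$, and \emph{closed} otherwise. There are two basic operations.
\begin{itemize}
\item To \emph{test} two non-adjacent open vertices $u,v$, query them, add $\tilde\tau(u,v)s(u)$ to $X_v$, and add $\tilde\tau(u,v)s(v)$ to $X_u$.
\item {\sc Finish}$(A,H)$ treats the open vertices $v\in A$ in turn. While $v$ is open, it picks a \emph{helper} $u\in H\setminus\{v\}$ not adjacent to $v$, queries $\{u,v\}$, and adds $\tilde\tau(u,v)s(u)$ to $X_v$. The helper's score is unchanged. Among the eligible helpers it picks one that has been used least often in this call.
\end{itemize}
The algorithm gives up if a query would raise some degree above $d$.

Stage 1 finds rough labels. Split $V$ into an odd number (at least five) of \emph{cells} $V_1,V_2,\dots$, indexed cyclically, with sizes between $a$ and $2a$. For $i=1,2$, \emph{tour $i$} computes a labeling $s^i$ as follows. Query all pairs inside $V_i$, and label $V_i$ by the signs of a top eigenvector of the answer matrix, with $\delta$ on the diagonal. Then move around the cycle in steps of $i$. On moving from $V_j$ to $V_{j+i}$, query all pairs between them, and give each $v\in V_{j+i}$ the label $\sgn\sum_{u\in V_j}\tilde\tau(u,v)s^i(u)$. Ties are broken arbitrarily. The tour ends when it has returned to $V_i$ and relabeled it. The two tours query disjoint sets of pairs. Replace $s^2$ by $-s^2$ if $\langle s^1,s^2\rangle<0$, and set
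\begin{equation}\label{eq:init}
s=s^1,\qquad X_v=\sum_{u\sim v\text{ in tour }1}\tilde\tau(u,v)s^2(u)+\sum_{u\sim v\text{ in tour }2}\tilde\tau(u,v)s^1(u).
\end{equation}

\begin{algorithm}[t]
\caption{\label{alg}{\sc EvenMargins}$(V,Q)$}
\begin{algorithmic}
\STATE {\bf Stage 1.} Run the two tours and initialize $s$ and $X$ by \eqref{eq:init}.
\STATE {\bf Stage 2.} Set all targets to $m_1$.
\FOR{each group $A$}
\STATE Test non-adjacent open pairs in $A$ until there are none. Run {\sc Finish}$(A,A)$.
\ENDFOR
\STATE {\bf Stage 3.} Set $s\leftarrow\sgn X$. Then set $X_v\leftarrow\sum_{u\sim v}\tilde\tau(u,v)s(u)$ and $\theta_v\leftarrow m_2$ for all $v$.
\STATE Order $V$ uniformly at random, and let $H$ be the first $g$ vertices.
\STATE Cut consecutive blocks $B_1,\dots,B_J$, with $|B_j|=2^{j-1}b$, from the start of the order. They form the \emph{reserve}. All other vertices form the \emph{bulk}. Start an empty queue.
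\WHILE{$\Gamma:=(\text{number of queries so far})+\frac1{2\delta}\sum_v(\theta_v-s(v)X_v)$ is less than $Q-C_1\Delta$}
\IF{the queue has a member, other than its head, that is not adjacent to the head}
\STATE Test this member with the head. Remove closed vertices from the queue.
\ELSE
\STATE \emph{Visit} the next vertex $v$ in cyclic order. If $v$ was visited before, increase $\theta_v$ by one.
\STATE If $v$ is an open bulk vertex outside the queue, append it to the queue.
\ENDIF
\ENDWHILE
\STATE {\bf Stage 4.} Let $A_{J+1}$ be the set of vertices in the queue.
\FOR{$j=J,J-1,\dots,1$}
\STATE (a) Test non-adjacent open pairs between $A_{j+1}$ and $B_j$ until there are none.
\STATE (b) Test non-adjacent open pairs inside $B_j$ until there are none.
\STATE Let $A_j$ be the set of open vertices of $B_j$.
\ENDFOR
\STATE Run {\sc Finish}$(V,H)$.
\RETURN $\hat\sigma=\sgn X$
\end{algorithmic}
\end{algorithm}

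Stage 2 brings every $|X_v|$ close to $\mu$, after which at most $L$ labels are wrong. No answer from the first two stages is lost, because Stage 3 recomputes the scores from all of them. Stage 3 raises the targets one unit at a time until $\Gamma$, a forecast of the total cost, nearly equals the budget. Stage 4 closes the remaining vertices. The difficulty there is that the last open vertices run out of unqueried pairs among themselves. We pass them on to reserve blocks of geometrically decreasing size, so that only $O(\Delta)$ queries need a helper.

The running time is polynomial. There are at most $nd$ queries, and $\Gamma\ge\frac1{2\delta}(\sum_v\theta_v-nd)$ limits the number of visits. The guarantee is the following.

\begin{lemma}\label{lem:ach}
For admissible $Q$, {\sc EvenMargins}, halted if it attempts more than $Q$ queries, succeeds with probability at least $\pi(Q)-O(\nu\Delta)$.
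\end{lemma}

\spara{The price of distinct pairs, Theorem~\ref{thm:lower}.} Consider the last $c\delta^{-4}$ queries of any algorithm, for a small constant $c$. They are distinct pairs, so many of them have an endpoint that receives far fewer than $\delta^{-2}$ of these queries. Over so few steps the noise in a margin outweighs its drift, and the margins spread out. This imbalance lowers the success probability.

\begin{lemma}\label{lem:conv}
There are constants $c,C>0$ such that, for admissible $Q$, every algorithm with at most $Q$ queries succeeds with probability at most $\pi(Q)-\nu(c\delta^{-4}-CL\delta^{-3})$.
\end{lemma}

It remains to convert probability into queries. One query is worth about $\nu$.

\begin{lemma}\label{lem:slope}
For admissible $Q,Q'$ there is a positive $\xi=\Theta(1)$ with $\pi(Q')-\pi(Q)=\nu\big(\xi\cdot(Q'-Q)+O(\delta^{-2})\big)$.
\end{lemma}

These three lemmas and Proposition~\ref{prop:F} are proved in Section~\ref{sec:analysis}.

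\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Q=F+\lceil C\Delta\rceil$ for a large constant $C$. By Proposition~\ref{prop:F}, both $F$ and $Q$ are admissible. By Lemmas~\ref{lem:ach} and~\ref{lem:slope}, the success probability is at least $\pi(F)+\nu(\xi C\Delta-O(\Delta))\ge1-\eps$. It is enough to know $F$ to within $O(\delta^{-2})$. By Lemma~\ref{lem:slope}, this only requires evaluating the finite sum $\pi$ to accuracy $n^{-3}$ at the admissible budgets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The claimed bound is $F_0+o(n/\delta^2)$, so we may assume $Q^*\le F_0+n/\delta^2$. Then $Q=\max\{Q^*,\lceil F_0-n/\delta^2\rceil\}$ is admissible. Since $\pi(F-1)<1-\eps$, Lemma~\ref{lem:conv} gives
\[
\pi(Q)-\pi(F-1)\ge\nu(c\delta^{-4}-CL\delta^{-3}).
\]
By Lemma~\ref{lem:slope}, $Q\ge F+c'\delta^{-4}-C'L\delta^{-3}$ for positive constants $c',C'$. The right side exceeds $\lceil F_0-n/\delta^2\rceil$, so $Q=Q^*$.
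\end{proof}

\section{Algorithmic Analysis}
\label{sec:analysis}

Fix an admissible $Q$. An event is \emph{likely} if it has probability $1-O(n^{-5})$. We bound the probability of each exceptional event without conditioning on the others, and then argue deterministically outside their union. We first analyze {\sc EvenMargins} without halting it at $Q$ queries. Until we have shown that it does not give up, our statements refer to the part of the run that is executed.

\begin{lemma}\label{lem:azuma}
Suppose that some queries are selected and given weights $c_i\in[-1,1]$, each decision depending only on $\sigma$ and on what precedes the answer. Let $\eta_i$ be the noise of the $i$th selected query. With probability at least $1-n^{-15}$, we have $|\sum_{i\le j}c_i(\eta_i-\delta)|\le6\sqrt{jL}$ for all $j$.
\end{lemma}

\begin{proof}
Pad the sequence with zero weights. The sums form a martingale whose increments have range at most $2$. The Azuma--Hoeffding inequality gives the bound $2n^{-18}$ for each $j\le n^2$.
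\end{proof}

We apply this lemma to $O(n)$ selections in total, and assume that its conclusion holds for all of them. Two consequences recur.
\begin{itemize}
\item[(P1)] By \eqref{eq:consts}, the sum of the first $j\le\kappa$ noise variables of a selection has absolute value at most $k$.
\item[(P2)] A vertex of degree $d$ has $S_v\ge\delta d-6\sqrt{dL}\ge7L/\delta$. So the algorithm does not give up while $S_v\le\mu+O(k)$ for all $v$.
\end{itemize}
We also need a fact about {\sc Finish}. It always has at least $g-d-1\ge g/2$ eligible helpers. So in a call with $P$ queries, no helper is used more than $1+2P/g$ times. This gives:
\begin{itemize}
\item[(P3)] If a call of {\sc Finish} makes $O(L^2/\delta^4)$ queries, then each vertex is a helper at most $\kappa$ times in it.
\end{itemize}

\subsection{Query graph construction}

\begin{lemma}\label{lem:s1}
The following is likely at the end of Stage 1, after replacing $\sigma$ by $-\sigma$ if necessary. The labeling $s$ is wrong on at most $\kappa$ vertices of each group. For all $v$, $|\sigma(v)X_v-S_v|\le4k$ and $|X_v|<m_1$.
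\end{lemma}

\begin{proof}
Consider one tour, whose first cell has size $a'$. On this cell the answer matrix is $\delta\sigma\sigma^\top+\Xi$, where $\Xi$ has zero diagonal and independent centered entries above it. For a unit vector $x$, Hoeffding's inequality gives $\Pr[|x^\top\Xi x|\ge t]\le2e^{-t^2/4}$. The unit sphere has a $\frac14$-net of size at most $9^{a'}$, and $\|\Xi\|$ is at most twice the maximum of $|x^\top\Xi x|$ on the net. Hence
\[
\Pr[\|\Xi\|>\delta a'/10]\le2\cdot9^{a'}e^{-\delta^2a'^2/1600}=n^{-\omega(1)}.
\]
Outside this event, a top unit eigenvector $y$ satisfies $\delta\langle y,\sigma\rangle^2\ge\delta a'-2\|\Xi\|\ge0.8\,\delta a'$. For this tour, choose the sign of $\sigma$ so that $\langle y,\sigma\rangle>0$. By Cauchy--Schwarz, at least $\langle y,\sigma\rangle^2\ge0.8a'$ coordinates of $y$ have the correct sign. We need only a fraction $3/4$, so an approximate eigenvector is enough.

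Suppose that at least $3/4$ of the current cell is labeled correctly. By Hoeffding's inequality, the vertices of the next cell are mislabeled independently, each with probability at most $e^{-\delta^2a/8}\le p:=n^{-\alpha/8}$. Each vertex is labeled by a vote exactly once. So, up to the first cell with more than a quarter of its labels wrong, the errors are dominated by independent Bernoulli$(p)$ variables indexed by $V$. These variables cover a quarter of a given cell of size $a'$ with probability at most $2^{a'}p^{a'/4}=n^{-\omega(1)}$. They cover at least $\kappa$ vertices of a given set of size at most $2g$ with probability at most
\[
(2egp/\kappa)^\kappa\le(O(L^5)\,p)^\kappa\le n^{-\alpha\kappa/16}\le n^{-10}.
\]
Apply this to the groups and to the Stage 1 neighborhoods, which are fixed sets of size at most $10a$. It is likely that each tour makes at most $\kappa$ errors in each of these sets. Since $\kappa=o(g)$, the two tours are then aligned correctly.

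The difference $S_v-\sigma(v)X_v$ is twice the sum of $\eta_{u,v}$ over the edges of one tour whose end $u$ is mislabeled by the other tour. The error set of a tour, relative to its own choice of sign, is independent of the noise in the other tour. So (P1), applied once for each tour, bounds the difference by $4k$. Finally, $|S_v|\le\mu/2$ by Lemma~\ref{lem:azuma} and \eqref{eq:consts}, and $k=o(\mu)$. Thus $|X_v|<m_1$.
\end{proof}

We keep this sign of $\sigma$ from now on. It does not affect $W$, $w(A)$ or $S_v$. The next lemma uses only the bound $d$ on the degrees.

\begin{lemma}\label{lem:few}
It is likely that at all times the set $U=\{v:S_v\le-\mu+21k\}$ has size at most $L$, and every vertex has fewer than $k$ neighbors in $U$.
\end{lemma}

\begin{proof}
Fix a number of queries $t\le n^2$, a set $A$, and an event $\mathcal A$ determined by the transcript up to that time. Since $\sigma$ is uniform, \eqref{eq:lr} gives $\E[\one_{\mathcal A}\,e^{-\lambda w(A)}]=\Pr[\mathcal A]$. If $A\subseteq U$ and $A$ spans at most $k|A|/2$ edges, then $w(A)\le-(\mu-22k)|A|$. As $e^{-\lambda(\mu-22k)}=O(z)$, Markov's inequality yields
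\begin{equation}\label{eq:flip}
\Pr[\mathcal A,\ A\subseteq U,\ A\text{ spans at most }k|A|/2\text{ edges}]\le O(z)^{|A|}\Pr[\mathcal A].
\end{equation}

First let $|A|=k$, so that the condition on edges is automatic. Let $\mathcal A$ be the event that $A$ consists of neighbors of a given $v$. Summed over $A$, the probabilities $\Pr[\mathcal A]$ total at most $\binom dk$. So $v$ has $k$ neighbors in $U$ with probability at most $O(dz/k)^k\le n^{-k/2}\le n^{-12}$.

If no vertex has $k$ neighbors in $U$ but $|U|>L$, then some $A\subseteq U$ of size $j=\lceil L\rceil$ spans at most $kj/2$ edges. By \eqref{eq:flip}, this has probability at most $\binom njO(z)^j\le O(1/j)^j=n^{-\omega(1)}$. A union bound over $v$ and $t$ completes the proof.
\end{proof}

Let $M$ be the set of vertices mislabeled by the labeling $s$ of Stages 3 and 4.

\begin{lemma}\label{lem:s2}
It is likely that Stage 2 is completed and that the following holds before the loop of Stage 3. We have $|M|\le L$, every vertex has fewer than $k$ neighbors in $M$, and
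\begin{equation}\label{eq:start}
m_2-21k\le s(v)X_v\le m_2-3k\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
When {\sc Finish} is called on a group, its open vertices form a clique. So the call makes at most $d(d+1)$ queries, and (P3) applies. In Stage 2 the difference $\sigma(v)X_v-S_v$ changes in two cases. It changes by $-2\eta_{u,v}$ when $X_v$ is updated using a mislabeled partner $u$, and by $-\eta_{u,v}$ when $v$ is a helper. Each case occurs at most $\kappa$ times. By (P1) and Lemma~\ref{lem:s1}, $|\sigma(v)X_v-S_v|\le7k$ throughout. By (P2) the stage is completed, and it ends with $|X_v|=m_1$ for all $v$.

Every $v\in M$ then has $S_v\le-m_1+7k\le-\mu+21k$. So Lemma~\ref{lem:few} gives the first two claims. In particular, the recomputed score is within $2k$ of $\sigma(v)S_v$, and hence within $9k$ of the old score $s(v)m_1$. Since $m_1=m_2-12k$, this is \eqref{eq:start}.
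\end{proof}

\begin{lemma}\label{lem:s3}
The following statements are likely.
\begin{itemize}
\item[(i)] The queue never has more than $d+2$ members. In Stages 3 and 4 together, each vertex gains at most $k$ neighbors in $M$.
\item[(ii)] Before Stage 4, every vertex has at most $|B_j|/L$ neighbors in $B_j$, for every $j$.
\item[(iii)] The targets lie in $[m_2,\mu+2]$ and differ from each other by at most one. When Stage 3 ends, every open bulk vertex is in the queue, and $\Gamma=Q-C_1\Delta+O(1/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A visit occurs only if all other members of the queue are adjacent to its head. This bounds the length by $d+2$.

By \eqref{eq:start}, scores start below their targets in absolute value, and they never exceed them. So a bulk vertex is open, and in the queue, right after each visit to it. Consider a period during which one vertex $v$ is the head. Each bulk vertex visited in this period, except possibly the last, is $v$ or is adjacent to $v$ by the next visit. Visits are cyclic and the bulk has more than $d+2$ vertices, so the period contains at most $d+2$ visits to the bulk. Hence a vertex stays in the queue for at most $(d+2)^2$ visits to the bulk.

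It follows that the partners of any vertex in Stages 3 and 4 lie in the union of $H$ and two cyclic intervals of the bulk, each of length at most $2(d+2)^2+1$. One interval is centered at the vertex and the other contains $A_{J+1}$. Note that $H$ contains the reserve. If $k\ge L$, the claim follows from $|M|\le L$. Otherwise $\delta>1/L$, and each of the at most $n^2$ possible unions has $O(L^6)$ positions. The order is independent of $M$. So a given union contains $24$ vertices of $M$ with probability at most $O(L^7/n)^{24}$, and $k\ge24$.

(ii) Stage 3 makes no query at the reserve, and $B_j$ is a uniformly random set given the first two stages. With $i=\lceil|B_j|/L\rceil\ge L$, a given vertex has $i$ neighbors in $B_j$ with probability at most $\binom{|B_j|}i(d/n)^i\le(eLd/n)^i=n^{-\omega(1)}$.

(iii) The targets differ by at most one because they are raised cyclically. After $t\le nd$ queries in total,
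\[
\tfrac12\sum_vs(v)X_v=W(s)=W+O(Ld)=\delta t+O(\sqrt{ndL}+Ld)=\delta t+o(n).
\]
So $\Gamma=\frac n{2\delta}(\bar\theta+o(1))$, where $\bar\theta$ is the average target. On the other hand, $Q-C_1\Delta=\frac n{2\delta}(\mu-o(1/\delta))$. Therefore the loop does not end while $\bar\theta=m_2\le\mu-k$, so every vertex is visited. Also $\bar\theta$ never exceeds $\mu+1$. Finally, one iteration changes $\Gamma$ by at most $1+1/\delta$.
\end{proof}

The next lemma is where the term $\delta^{-4}$ enters the upper bound.

\begin{lemma}\label{lem:s4}
For a suitable constant $C_2$, it is likely that Stage 4 makes $O(L^3/\delta^4)$ queries, of which $O(\Delta)$ are made by {\sc Finish}.
\end{lemma}

\begin{proof}
At any time in Stage 4, let $T_v$ be the number of queries of this stage that have updated $X_v$, and let $N_v$ be the sum of their noise variables. For a set $A$ put $T_A=\sum_{v\in A}T_v$ and $N_A=\sum_{v\in A}N_v$. By Lemma~\ref{lem:s3}(i),
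\begin{equation}\label{eq:track}
N_v\text{ is within $2k$ of the change in $\sigma(v)X_v$ during Stage 4.}
\end{equation}

\emph{A bound for all subsets of a block.} A query adds some $c\in\{0,1,2\}$ to $T_A$ and adds $c\eta$ to $N_A$. By Hoeffding's lemma and $c^2\le2c$, the two processes $\exp(\pm\frac\delta2(N_A-\delta T_A)-\frac{\delta^2}4T_A)$ are supermartingales. Each ever exceeds $e^y$ with probability at most $e^{-y}$. By a union bound, it is likely that at all times, for all $j$ and all nonempty $A\subseteq B_j$,
\begin{equation}\label{eq:master}
|N_A-\delta T_A|\le\frac\delta2T_A+\frac{2y_A}\delta,\qquad\text{where }y_A=|A|\ln\frac{e|B_j|}{|A|}+12L.
\end{equation}
For a reserve vertex $v\notin M$, \eqref{eq:start} and $\theta_v\le\mu+2$ show that $\sigma(v)X_v$ increases by at most $23k$. So $N_v\le25k$ by \eqref{eq:track}. With $K=50(C_0+1)+4$, \eqref{eq:master} now gives
\begin{equation}\label{eq:work}
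T_A\le Ky_A/\delta^2\qquad\text{for }A\subseteq B_j\setminus M.
\end{equation}
Also $T_M\le Ld\le50L^2/\delta^2$ and $|B_j|\ge C_2L^2$. Hence, for $0<\gamma\le1$,
\begin{equation}\label{eq:frac}
T_A\le\frac{K|B_j|}{\delta^2}\Big(\gamma\ln\frac e\gamma+\frac2{C_2}\Big)\qquad\text{for }A\subseteq B_j\text{ with }|A|\le\gamma|B_j|.
\end{equation}
Fix $\gamma_0\in(0,1)$ with $K\gamma_0\ln(e/\gamma_0)\le1/4$, and set $C_2=8K/\gamma_0^2$. Taking $\gamma=1$ gives $T_{B_j}\le2K|B_j|/\delta^2$. Together with $T_{A_{J+1}}\le(d+2)d$, this proves the first claim.

\emph{Each block leaves little work.} For $j\le J$ the set $A_j$ is a clique. Suppose that $|A_j|>\gamma_0|B_j|$. By Lemma~\ref{lem:s3}(ii), each $v\in A_j$ has $T_v\ge|A_j|-1-|B_j|/L\ge\gamma_0|B_j|/2$. Then $T_{B_j}\ge\gamma_0^2|B_j|^2/2\ge4K|B_j|/\delta^2$, a contradiction. So \eqref{eq:frac} applies with $\gamma_0$, and $T_{A_j}\le|B_j|/(2\delta^2)$ at all times. Consequently
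\begin{equation}\label{eq:left}
T_{A_{j+1}}\le|B_j|/\delta^2\qquad(1\le j\le J).
\end{equation}
For $j=J$ this follows instead from $|B_J|\ge L^3/(4\delta^2)$ and $T_{A_{J+1}}\le(d+2)d$.

\emph{The next block stays mostly open.} At the end of step (a) for $B_j$, \eqref{eq:left} gives $T_{B_j}\le|B_j|/\delta^2$. Every closed $v\in B_j$ has $|N_v|\ge k$, by \eqref{eq:start} and \eqref{eq:track}. Apply \eqref{eq:master} separately to the closed vertices with $N_v>0$ and to those with $N_v<0$. Their total number is at most
\[
\frac1k\Big(\frac{3\delta}2T_{B_j}+\frac4\delta(|B_j|+12L)\Big)\le\frac{6|B_j|}{k\delta}\le\frac{|B_j|}4.
\]
A vertex $v\in A_{j+1}$ that is still open is adjacent to every open vertex of $B_j$. By Lemma~\ref{lem:s3}(ii), it has $T_v\ge|B_j|/2$. For $j=J$ this exceeds $d$, so all of $A_{J+1}$ is closed.

\emph{The survivors are cheap.} For $2\le j\le J$, let $D_j$ be the set of vertices of $A_j\setminus M$ that are open when {\sc Finish} starts. We have just shown that $|D_j|\le4T_{D_j}/|B_j|$. Using \eqref{eq:work} and $\ln(ex)\le4x^{1/4}$,
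\[
T_{D_j}\le\frac K{\delta^2}\Big(4|D_j|^{3/4}|B_j|^{1/4}+12L\Big)\le\frac{12K}{\delta^2}\Big(T_{D_j}^{3/4}|B_j|^{-1/2}+L\Big).
\]
Hence $T_{D_j}=O(\delta^{-8}|B_j|^{-2}+L\delta^{-2})=O(4^{-j}\delta^{-4}+L\delta^{-2})$. Since $J=O(\ln L)$, the number of queries made by {\sc Finish} is at most
\[
T_{A_1}+T_M+\sum_{j=2}^JT_{D_j}=O(\delta^{-4}+L^2\delta^{-2})=O(\Delta).\qedhere
\]
\end{proof}

\subsection{Algorithm correctness}

Let $\hat S_v$ be the final margin of $v$ under the output $\hat\sigma$, and let $M'=\{v:\hat\sigma(v)\ne\sigma(v)\}$. We realize $W_Q$ as the sum of the noise of the first $Q$ queries, padded with independent signs of mean $\delta$ if the run is shorter. We will use the bounds $Ld=O(\delta\Delta)$ and $\sqrt{\Delta L}\le\delta\Delta$.

\begin{lemma}\label{lem:final}
For a suitable constant $C_1$, the following event $\mathcal G$ is likely. The algorithm returns an output after at most $Q$ queries, every vertex has fewer than $k$ neighbors in $M'$, and
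\[
\max_v|\hat S_v-\theta_v|\le7k,\qquad\sum_v(\hat S_v-\theta_v)^2=O(\Delta),\qquad\sum_v\hat S_v=2W_Q+O(\delta\Delta).
\]
\end{lemma}

\begin{proof}
Throughout Stages 3 and 4 we have
\begin{equation}\label{eq:decomp}
S_v=\sigma(v)X_v+Y_v+R_v.
\end{equation}
Here $Y_v$ is the total noise of the Stage 4 queries in which $v$ is a helper. The term $R_v$ is twice the total noise of the queries that are counted in $X_v$ and have their other end in $M$. Lemmas~\ref{lem:s2} and~\ref{lem:s3}(i) give $|R_v|\le4k$ and $\sum_v|R_v|\le2Ld$. Lemma~\ref{lem:s4}, (P3) and (P1) give $|Y_v|\le k$. So by (P2) the algorithm does not give up, and it ends with $|X_v|=\theta_v$ for all $v$. Each $v\in M'$ has $S_v\le-m_2+5k$. By Lemma~\ref{lem:few}, $|M'|\le L$ and every vertex has fewer than $k$ neighbors in $M'$.

Let $P=O(\Delta)$ be the number of queries in the last call of {\sc Finish}. A query with helper $u$ and noise $\eta$ adds $\eta$ to $\sum_vY_v$ and adds $1+2Y_u\eta$ to $\sum_vY_v^2$. Apply Lemma~\ref{lem:azuma} with weights $1$, and again with weights $Y_u/k$ truncated to $[-1,1]$. This gives
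\[
\Big|\sum_vY_v\Big|\le\delta P+6\sqrt{PL}=O(\delta\Delta),\qquad\sum_vY_v^2\le P+2k(\delta P+6\sqrt{PL})=O(\Delta).
\]

Let $t_3,t_4$ be the numbers of queries made by the ends of Stages 3 and 4, and let $W^{(3)},W^{(4)}$ be the values of $W$ at those times. Summing \eqref{eq:decomp} and using $|M'|\le L$ gives $2W^{(4)}=\sum_v\theta_v+O(\delta\Delta)$. At time $t_3$ we have $\sum_vs(v)X_v=2W^{(3)}+O(Ld)$. So the last value of $\Gamma$ in Stage 3 is
\[
\Gamma=t_3+(W^{(4)}-W^{(3)})/\delta+O(\Delta).
\]
By Lemmas~\ref{lem:azuma} and~\ref{lem:s4}, $W^{(4)}-W^{(3)}=\delta(t_4-t_3)+O(L^2/\delta^2)$. Therefore
\[
t_4=\Gamma+O(\Delta)=Q-C_1\Delta+O(\Delta).
\]
The implied constant does not depend on $C_1$, which has entered only through $C_1\Delta=o(n/\delta^2)$. Choose $C_1$ larger than that constant. Then $Q-2C_1\Delta\le t_4\le Q$, and Lemma~\ref{lem:azuma} applied to the padding gives $W_Q=W^{(4)}+O(\delta\Delta)$.

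Finally, let $R'_v$ be twice the total noise on the edges from $v$ to $M'$. Then $|R'_v|\le2k$ and $\sum_v|R'_v|\le2Ld$, and
\[
\hat S_v=\hat\sigma(v)\sigma(v)(S_v-R'_v)=\theta_v\pm(Y_v+R_v-R'_v).
\]
This proves the first bound. It also proves the second, because $\sum_v(R_v^2+R_v'^2)=O(kLd)=O(\Delta)$. The third follows from $\sum_v\hat S_v=2W(\hat\sigma)=2W^{(4)}+O(Ld)$.
\end{proof}

The event $\mathcal G$ does not imply success. It says that the margins are even, and we now use this to bound the posterior probability of the output.

\begin{proof}[Proof of Lemma~\ref{lem:ach}]
Let $e(A)$ be the number of edges inside $A$. Define
\[
\mathcal F=\{A\subseteq V:e(A)\le k|A|\},\qquad Z=\sum_{A\in\mathcal F}e^{-\lambda w_{\hat\sigma}(A)}.
\]
Both are determined by the transcript. By \eqref{eq:lr}, the posterior probability that $\sigma=\pm\hat\sigma^A$ for some $A\in\mathcal F$ is at most $Z$ times the posterior probability of success. On $\mathcal G$ we have $M'\in\mathcal F$. Hence
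\begin{equation}\label{eq:bayes}
\Pr[\text{success}]\ge\E[\one_{\mathcal G}/Z].
\end{equation}

We bound $Z$ on $\mathcal G$. Put $z_v=e^{-\lambda\hat S_v}$ and $z'_v=e^{2\lambda k}z_v$. Both are $O(z)$. We have $w_{\hat\sigma}(A)\ge\sum_{v\in A}\hat S_v-2e(A)$. For $A\in\mathcal F$, the inequality $e^x\le1+xe^x$ gives $e^{2\lambda e(A)}\le1+2\lambda e(A)e^{2\lambda k|A|}$. Extending the sum to all $A\subseteq V$,
\[
Z\le\prod_v(1+z_v)+2\lambda\Big(\sum_{\text{edges }uv}z'_uz'_v\Big)\prod_v(1+z'_v)=\prod_v(1+z_v)+O(\delta Qz^2),
\]
where we used $nz\le1$. Since $\delta Qz^2=O(\nu L\delta^{-3})$, we get $\ln Z\le\sum_v\psi(\hat S_v)+O(\nu\Delta)$.

Let $m$ be the smallest target, and let $\ell$ be the affine function that agrees with $\psi$ at $m$ and $m+1$. Its slope is $O(\delta z)$, and $\ell\le\phi$ by convexity. For an integer $x=m+O(k)$ and $\theta\in\{m,m+1\}$, the error formula for linear interpolation and \eqref{eq:psi} give
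\[
\psi(x)-\ell(x)\le O(\nu)(x-m)(x-m-1)\le O(\nu)(x-\theta)^2.
\]
By Lemma~\ref{lem:final},
\[
\sum_v\psi(\hat S_v)\le n\ell(2W_Q/n)+O(\nu\Delta)\le n\phi(2W_Q/n)+O(\nu\Delta).
\]
So \eqref{eq:bayes} gives $\Pr[\text{success}]\ge e^{-O(\nu\Delta)}(\pi(Q)-\Pr[\mathcal G^c])$. Halting at $Q$ queries changes the run only outside $\mathcal G$. The lemma follows, since $\Pr[\mathcal G^c]=O(n^{-5})$ and $\nu\Delta\ge n^{-2}$.
\end{proof}

\subsection{Lower bound}

Consider an arbitrary algorithm. By adding queries we may assume that it queries exactly $Q$ distinct pairs; this is possible since $Q=o(n^2)$. The final $W$ is then distributed as $W_Q$.

Let $h=\lfloor1/(32\delta)\rfloor$. For an integer $m$ let $I=\{m-h+1,\dots,m+h\}$, and define $f_m:\mathbb Z\to\mathbb Z$ by
\[
f_m(m)=f_m(m+1)=0,\qquad f_m(x+1)-2f_m(x)+f_m(x-1)=2\cdot\one[x\in I].
\]
Thus $f_m(x)=(x-m)(x-m-1)$ on $[m-h,m+h+1]$, and $f_m$ continues linearly on either side. It is nonnegative and $2h$-Lipschitz, and $f_m(x)\ge h^2$ for $x\notin I$.

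\begin{lemma}[Imbalance Lemma]\label{lem:imb}
There is a constant $c>0$ such that, for each fixed $m$, it is likely that the final margins satisfy $\sum_vf_m(S_v)\ge c(\delta^{-4}-L\delta^{-3})$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1/L$, since otherwise the right side is negative. Write $f=f_m$, and consider the last $T=\lfloor h^4/4\rfloor\le Q$ queries. Let $j_v$ count how many of them have involved $v$ so far. Call $v$ \emph{light} while $j_v<h^2$. At most $2T/h^2$ vertices ever cease to be light, and they span at most $2T^2/h^4\le T/2$ pairs. No pair is repeated, so at least $T/2$ of the $T$ queries have a light endpoint when they are made.

We track the potential
\[
\Phi=\sum_v\omega_vf(S_v),\qquad\omega_v=1+\min\{j_v/h^2,1\}\in[1,2].
\]
Suppose that a query with noise $\eta$ moves the margin of an endpoint $v$ from $x$ to $x+\eta$, and its weight from $\omega$ to $\omega'$. The term of $v$ changes by
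\[
(\omega'-\omega)f(x)+\omega'\one[x\in I]+\omega'\,\frac{f(x+1)-f(x-1)}2\,\eta.
\]
The first two summands are nonnegative. If $v$ is light, the first is at least $1$ when $x\notin I$, and the second is at least $1$ when $x\in I$. The coefficient of $\eta$, summed over both endpoints, is determined before the answer and has absolute value at most $8h$. Since $\Phi$ starts nonnegative, Lemma~\ref{lem:azuma} shows that its final value is likely at least
\[
\frac T2-8h(\delta T+6\sqrt{TL})\ge\frac T4-48h\sqrt{TL}\ge\frac T8.
\]
The last step uses $h=\Omega(L)$. Hence $\sum_vf(S_v)\ge T/16=\Omega(\delta^{-4})$.
\end{proof}

From here on write $G(w)=n\phi(2w/n)$ and $\Psi=e^{-G}$, so that $\pi(Q)=\E\Psi(W_Q)$.

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $\tilde\Psi(w)=\Psi(\max\{w,\delta Q-n/2\})$. By \eqref{eq:psi} and convexity, $\ln\tilde\Psi$ is $O(\delta z)$-Lipschitz. For a vertex $o$ define
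\[
Z=\sum_{A\subseteq V\setminus\{o\}}e^{-\lambda w(A)}\,\tilde\Psi(W-2w(A)).
\]
The sum runs over all cuts, so it does not depend on $o$. Condition on a transcript with output $\hat\sigma$. If the algorithm succeeds, then $w=w_{\hat\sigma}$ and $W=W(\hat\sigma)$. By \eqref{eq:lr}, the conditional expectation of $\one[\text{success}]Z$ is therefore $\sum_A\Pr[\sigma=\pm\hat\sigma^A\mid\text{transcript}]\,\tilde\Psi(W(\hat\sigma^A))$. This is the conditional expectation of $\tilde\Psi(W)$. By Lemma~\ref{lem:azuma} it is likely that $|W-\delta Q|\le n/2$, so
\begin{equation}\label{eq:identity}
\E\big[\one[\text{success}]\,Z\big]=\E\tilde\Psi(W)\le\pi(Q)+O(n^{-5}).
\end{equation}

We show that $Z$ is likely to be large. Assume $|W-\delta Q|\le n/2$. Then $m=\lfloor2W/n\rfloor$ has at most three possible values, and we assume the conclusion of Lemma~\ref{lem:imb} for all three. Let $\tilde\psi$ equal $\psi$ on $[m-h,m+h+1]$ and continue along the tangents outside this interval. Let $x_v$ be the point of the interval nearest to $S_v$, and put $p_v=1/(1+e^{\lambda x_v})=O(z)$. With $\mathrm{Ent}$ denoting binary entropy in nats, direct computation gives
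\[
\mathrm{Ent}(p_v)-\lambda p_vS_v=\psi(x_v)+\psi'(x_v)(S_v-x_v)=\tilde\psi(S_v).
\]
Keeping the run fixed, form a random set $A$ by including each $v\ne o$ independently with probability $p_v$. Then $\E_Aw(A)=\sum_{v\ne o}p_vS_v+O(Qz^2)$ and $\E_A|w(A)|=O(Qz)$. Jensen's inequality gives the Gibbs variational bound
\begin{align*}
\ln Z&\ge\sum_{v\ne o}\mathrm{Ent}(p_v)-\lambda\E_Aw(A)+\E_A\ln\tilde\Psi(W-2w(A))\\
&\ge\sum_{v\ne o}\tilde\psi(S_v)-G(W)-O(\delta Qz^2).
\end{align*}
Averaging over $o$,
\begin{equation}\label{eq:gibbs}
\ln Z\ge\Big(1-\frac1n\Big)\sum_v\tilde\psi(S_v)-G(W)-O(\nu L\delta^{-3}).
\end{equation}

Let $\ell$ be the affine function that agrees with $\psi$ at $m$ and $m+1$. By \eqref{eq:psi}, for a small constant $c'>0$ the function $\tilde\psi-\ell-c'\nu f_m$ has nonnegative second differences on $\mathbb Z$. It vanishes at $m$ and $m+1$, so it is nonnegative on $\mathbb Z$. Also $\sum_v\ell(S_v)=n\ell(2W/n)=G(W)$. Therefore
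\[
\sum_v\tilde\psi(S_v)\ge G(W)+c'\nu\sum_vf_m(S_v).
\]
Insert this in \eqref{eq:gibbs}, and use Lemma~\ref{lem:imb} and $G(W)/n=O(z)=O(\nu\delta^{-2})$. For some constants $c,C>0$, it is likely that
\[
\ln Z\ge\Lambda:=\nu(c\delta^{-4}-CL\delta^{-3}).
\]
Both terms of $\Lambda$ are $o(1)$. So \eqref{eq:identity} gives $\Pr[\text{success}]\le e^{-\Lambda}\pi(Q)+O(n^{-5})$. Since $\pi(Q)=\Theta(1)$ by \eqref{eq:psi}, and $\nu L\delta^{-3}\ge n^{-2}$, the lemma follows after adjusting $c$ and $C$.
\end{proof}

\subsection{Estimates for $\pi$ and $F$}

The function $\Psi$ is increasing, and $\Psi(\delta F_0)=1-\eps$. By \eqref{eq:psi}, its slope is $\Theta(\nu/\delta)$ within distance $2n/\delta$ of $\delta F_0$. Put $r=6\sqrt{2F_0L}=O(\sqrt nL/\delta)=o(n)$. For each $Q\le2F_0$, Lemma~\ref{lem:azuma} gives $|W_Q-\delta Q|\le r$ with probability at least $1-n^{-15}$.

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
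By symmetry assume $T=Q'-Q\ge0$. Take $W_Q$ and $W_{Q'}$ to be partial sums of one sequence. Outside an event of probability $2n^{-15}$,
\[
\Psi(W_{Q'})-\Psi(W_Q)=\Theta(\nu T)+O(\nu/\delta)\,|W_{Q'}-W_Q-\delta T|.
\]
The absolute value has mean at most $\sqrt T$. For every $\gamma>0$ we have $\sqrt T/\delta\le\gamma T+1/(\gamma\delta^2)$. Take expectations and let $\gamma$ be a small constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
If $Q\le F_0-2r/\delta$, then $\pi(Q)\le\Psi(\delta F_0-r)+n^{-15}<1-\eps$. Now let $|Q-F_0|\le2r/\delta$. With probability at least $1-n^{-15}$, $W_Q$ lies in $[\delta F_0-3r,\delta F_0+3r]$. This interval contains at most one breakpoint of $G$, where $\Psi'$ jumps by $O(\nu)$. Elsewhere on it, $\Psi''=(G')^2\Psi=O(\nu z)$. Since $rz=o(1)$, the slope $\Psi'$ varies by $O(\nu)$ over the interval. Expanding around the mean $\delta Q$ gives
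\[
\pi(Q)=\Psi(\delta Q)+O(\nu\sqrt{F_0})=1-\eps+\Theta(\nu)(Q-F_0)+O(\nu\sqrt{F_0}).
\]
As $\sqrt{F_0}=o(r/\delta)$, it follows that $F=F_0+O(\sqrt{F_0})$, which is the first claim.

If $x^*$ is at distance at least $L^2/(\delta\sqrt n)>6r/n$ from the integers, the interval contains no breakpoint. A second order expansion then replaces the error $O(\nu\sqrt{F_0})$ by $O(\nu zQ)=O(\nu L/\delta^2)$. This gives the second claim.

Finally, $\phi(x^*)=(1+O(\delta^2))\psi(x^*)$ and $\psi(x^*)=(1+O(1/n))e^{-\lambda x^*}$. So $\lambda x^*=\ln n-\ln\ln\frac1{1-\eps}+O(\delta^2)$. Multiplying by $\frac n{2\delta\lambda}$ gives the formula for $F_0$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For two clusters we have located the optimal budget to within $O(\log^2n)$ queries at constant bias, and shown that it is $F+\Theta(\delta^{-4})$ at small bias. The results are asymptotic and the constants are large. We have not evaluated the algorithm experimentally.

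Several questions remain. Does $\delta^4(Q^*-F)$ converge when $\delta$ is polynomially small? Our proofs do not cover the range $\ln n\lesssim n\delta^2<\ln^5n$ or the nearly noiseless case $\delta\to1$, and it would be good to know what happens there. With three or more clusters, each vertex must be separated from several alternatives at once. Is there still an explicit quantity that equals the optimal budget up to a polylogarithmic number of queries?

\end{document}
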